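\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ed}{{\rm Ed}}
\newcommand{\dcov}{{\rm dCov}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A M\"untz-type criterion for characteristic energy distances on infinite dimensional Hilbert spaces}
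\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy distance of Dette and Tang compares two distributions on a Hilbert space through the $L^2(\nu)$-distance of their characteristic functionals. Their main theorem asserts that it is a metric if and only if the reference measure $\nu$ has full support. We show that full support is not necessary in infinite dimensions, and we find the exact condition for every support that is a union of concentric, homothetic ellipsoidal surfaces. Let the surfaces be level sets of $\sum_k\sigma_k^2w_k^2$, where $\sigma_1\ge\sigma_2\ge\dots>0$. If $\sum_k\sigma_k<\infty$, all levels are needed. Otherwise the distance is a metric if and only if the levels include a sequence $t_k\uparrow\infty$ with
\[
\sum_{k}\frac1{t_k}\sum_i\sigma_i\min(\sigma_i,\sigma_k)=\infty .
\]
No regularity of the two sequences and no moments of the data are assumed. The same condition decides whether the associated distance covariance characterizes independence. Some restriction on the shape of the support is unavoidable in a criterion of this kind, because the set of all reference measures that yield a metric is not Borel.
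\end{abstract}

\section{Introduction}

Many tests of homogeneity and of independence estimate a distance between probability distributions. To be useful against all alternatives, the distance should vanish only under the null hypothesis. For data in an infinite dimensional separable Hilbert space $\HH$, such as functional data, \citet{DT} proposed the energy distance
\begin{equation}\label{ed}
\ed_\nu^2(\PP,\QQ)=\int_\HH|\varphi_\PP(w)-\varphi_\QQ(w)|^2\,\nu(\dd w).
\end{equation}
Here $\varphi_\PP,\varphi_\QQ$ are the characteristic functionals and $\nu$ is a symmetric probability measure on $\HH$, the reference measure. The integrand is bounded, so that no moments are required. The measure $\nu$ is called \emph{characteristic} if $\ed_\nu$ is a metric on the set $\mathcal P(\HH)$ of Borel probability measures.

Theorem 2.4 of \citet{DT} asserts that $\nu$ is characteristic if and only if $\supp(\nu)=\HH$. The condition is sufficient, but it is not necessary (Example~\ref{ex:ball}). The question of which reference measures are characteristic is therefore left open.

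\medskip\noindent\textbf{Main contributions.}
We answer this question for all reference measures with an elliptically contoured support (Theorem~\ref{thm:main}). The answer is the divergence of an explicit series, which couples the radii of the ellipsoids with the lengths of their axes. It weakens the sufficient condition of \citet{DT} from the whole space to a discrete family of hypersurfaces, and it determines exactly how sparse this family may be. It also identifies the ellipsoids for which full support is necessary: they are those whose reciprocal semiaxes are summable. Both conclusions carry over to distance covariance (Corollary~\ref{cor:dcov}). For arbitrary supports our criterion gives one sufficient and one necessary condition, and Theorem~\ref{thm:borel} shows that no Borel condition on $\nu$ can be both.

\medskip\noindent\textbf{Related works.}
On $\mathbb R^d$, full support of the spectral measure is necessary and sufficient for a continuous translation invariant kernel to be characteristic \citep{SGFSL}. On Hilbert spaces, particular distances and kernels are shown to separate distributions by \citet{Lyons}, \citet{WD}, \citet{ZGD} and \citet{HJ}. Relations between the characteristic property, universality and strong negative type on general spaces are studied by \citet{CKS}. These results do not decide which proper subsets of $\HH$ support a characteristic measure. Quadrics also occur in the theory of Heisenberg uniqueness pairs \citep{GJ}, where the dimension is finite and the support of the unknown measure is restricted.

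The one dimensional model for our criterion is the M\"untz--Sz\'asz theorem: Laplace transforms of finite measures on $[0,\infty)$ are determined by their values at $t_k\uparrow\infty$ if and only if $\sum_k1/t_k=\infty$. Our proof borrows several classical ideas. These are spherical averaging in high dimension \citep{Schoenberg}, the approach to M\"untz's theorem by divided differences \citep{Feller}, kernels of Post--Widder type \citep{Widder}, and the use of higher derivatives to count zeros of quasi-analytic functions \citep{Hirschman,Bang}. Theorem~\ref{thm:borel} is analogous to the theorem of Kaufman and Solovay on sets of uniqueness for trigonometric series \citep[see][]{KL}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:ed} contains the results on energy distances and Section~\ref{sec:dcov} those on distance covariance. The proofs are given in the supplementary material at the end of the paper.

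\section{Characteristic reference measures in Hilbert space}\label{sec:ed}

Let $\HH$ be a real separable Hilbert space with orthonormal basis $\{e_k\}_{k\ge1}$, and write $w_k=\ip{w}{e_k}$. By a reference measure we mean any symmetric $\nu\in\mathcal P(\HH)$. In contrast to \citet{DT}, we do not make full support part of this notion.

\subsection{Determining sets}

For a complex Borel measure $\mu$ on $\HH$ let $\hat\mu(w)=\int\exp(\ii\ip wy)\mu(\dd y)$. The functional $\hat\mu$ is continuous and determines $\mu$. These functionals form a translation invariant Banach algebra $\A(\HH)$ under pointwise multiplication, where $\|\hat\mu\|_\A=\|\mu\|$ is the total variation norm.

\begin{definition}
A set $F\subset\HH$ is \emph{determining} if the only $f\in\A(\HH)$ that vanishes on $F$ is $f=0$.
\end{definition}

A reference measure is characteristic if and only if its support is determining (Lemma~\ref{lem:det}).

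\begin{example}\label{ex:ball}
Let $\nu$ be a centered non-degenerate Gaussian measure conditioned on $\{\|w\|\ge1\}$. For each $x\in\HH$, the points $x+2e_k$ lie in $\supp(\nu)$ for large $k$. By dominated convergence, $f(x+2e_k)\to f(x)$ for all $f\in\A(\HH)$. Hence $\nu$ is characteristic, although its support misses a ball. The necessity argument of \citet{DT} treats the sum of two triangular functions centered at $\pm a$ as positive definite. This fails in general, since for large $a$ the sum vanishes at the origin.
\end{example}

\subsection{Elliptically contoured supports}

Fix numbers $\sigma_1\ge\sigma_2\ge\dots>0$ and a nonempty closed set $A\subset[0,\infty)$, and define
\begin{equation}\label{q}
q(w)=\sum_{k=1}^\infty\sigma_k^2w_k^2,\qquad F_A=\{w\in\HH:q(w)\in A\}.
\end{equation}
This covers $q(w)=\|w\|^2$ and $q(w)=\ip{Cw}{w}$ for every compact, positive and injective operator $C$. Each set $F_A$ is the support of a reference measure. One can take the distribution of $\sqrt{\tau/q(Z)}\,Z$, where $Z$ is centered non-degenerate Gaussian and $\tau$ is an independent variable with support $A$.

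Our criterion involves the weights
\begin{equation}\label{omega}
\omega_k=\sum_{i=1}^\infty\sigma_i\min(\sigma_i,\sigma_k)=\sigma_kS_k+R_k\in(0,\infty],
\qquad S_k=\sum_{i\le k}\sigma_i,\quad R_k=\sum_{i>k}\sigma_i^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu$ be a reference measure with $\supp(\nu)=F_A$.
\begin{itemize}
\item[\rm(a)] If $\sum_k\sigma_k<\infty$, then $\nu$ is characteristic if and only if $A=[0,\infty)$.
\item[\rm(b)] If $\sum_k\sigma_k=\infty$, then $\nu$ is characteristic if and only if $A$ contains a sequence $0<t_1<t_2<\cdots$ with $t_k\to\infty$ and
\begin{equation}\label{series}
\sum_{k=1}^\infty\frac{\omega_k}{t_k}=\infty .
\end{equation}
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{app:exist}--\ref{app:main}, and we outline it for part (b). If the series converges, we construct a nonzero $f\in\A(\HH)$ that vanishes on all surfaces $\{q=t_k\}$. Convergence of $\sum\sigma_kS_k/t_k$ allows us to confine the leading coordinates to a box. Convergence of $\sum R_k/t_k$ allows us to damp the other coordinates by Gaussian factors. The values that remain on the surfaces are exponentially small, and polynomial interpolation removes them.

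For the converse, suppose that $\hat\mu$ vanishes on the surfaces and that $\hat\mu(0)=1$. Averaging over ellipsoids in a dyadic block of coordinates shows that $|\mu|$ must put mass on vectors with a large component in this block. This yields $\sum R_k/t_k<\infty$. The other half of the series requires many blocks at once. One block of high dimension turns a cluster of zeros into a thin shell on which a modification of $\hat\mu$ is exponentially small. The blocks of lower dimension then carry this information from the shell to the origin.

Since supersets of determining sets are determining, Theorem~\ref{thm:main} also applies to supports of other shapes.

\begin{corollary}
Let $\nu$ be any reference measure. If $\supp(\nu)\supset F_A$ for some $q$ and $A$ that satisfy the criterion of Theorem~\ref{thm:main}, then $\nu$ is characteristic. If $\supp(\nu)\subset F_A$ for some $q$ and $A$ that violate it, then $\nu$ is not characteristic.
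\end{corollary}

The choice $A=[0,\infty)$ gives the sufficient condition of \citet{DT}.

\begin{example}\label{ex:power}
Let $\sigma_k\asymp k^{-\alpha}$ and $\supp(\nu)=F_A$, where $A$ consists of a positive sequence $t_k\uparrow\infty$. Passing to a subsequence can only decrease the series \eqref{series}, so it suffices to test the full sequence.
\begin{itemize}
\item[(i)] For $0\le\alpha\le1/2$ we have $\omega_k=\infty$, and $\nu$ is always characteristic.
\item[(ii)] For $1/2<\alpha<1$ the criterion is $\sum_kk^{1-2\alpha}/t_k=\infty$. For $t_k=k^\gamma$ this means $\gamma\le2-2\alpha$.
\item[(iii)] For $\alpha=1$ the criterion is $\sum_k(\log k)/(kt_k)=\infty$. For $t_k=\log^\gamma(k+1)$ this means $\gamma\le2$. This case includes the Brownian form $q(w)=\int_0^1\!\int_0^1\min(s,t)w(s)w(t)\,\dd s\,\dd t$ on $L^2([0,1])$.
\item[(iv)] For $\alpha>1$, $\nu$ is never characteristic.
\end{itemize}
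\end{example}

\begin{remark}
Suppose that $\sum\sigma_k^2<\infty$. Then $F_A$ is closed in the Sazonov topology, which is generated by the trace class quadratic forms and in which all characteristic functionals are continuous. Thus cases (ii) and (iii) cannot be explained by a density argument as in Example~\ref{ex:ball}. They also show that the classical M\"untz condition $\sum1/t_k=\infty$ is not sufficient.
\end{remark}

\subsection{Arbitrary supports}

One may ask for a series, or a similar quantity, that decides the question for every reference measure. The next result, proved in Section~\ref{app:borel}, excludes this. Recall that a subset of a Polish space is \emph{analytic} if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, and \emph{coanalytic} if its complement is analytic. Projections of Borel sets are analytic, and $[0,1]$ has coanalytic subsets that are not Borel \citep[Section 14]{Kechris}. We equip $\mathcal P(\HH)$ with the topology of weak convergence.

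\begin{theorem}\label{thm:borel}
A set $C\subset[0,1]$ has the form $\{\theta:\nu_\theta\text{ is characteristic}\}$ for a continuous family $(\nu_\theta)_{\theta\in[0,1]}$ of reference measures if and only if $C$ is coanalytic. In particular, the characteristic reference measures do not form a Borel subset of $\mathcal P(\HH)$.
\end{theorem}

\section{Distance covariance and independence}\label{sec:dcov}

For $\HH$-valued random variables $X$ and $Y$, \citet{DT} define
\[
\dcov_\nu^2(X,Y)=\int_{\HH^2}|\varphi_{X,Y}(w,w')-\varphi_X(w)\varphi_Y(w')|^2\,\nu(\dd w)\,\nu(\dd w').
\]
We say that $\dcov_\nu$ \emph{characterizes independence} if it vanishes only for independent pairs. Their Theorem 3.3 asserts that this property is also equivalent to full support. The standard link between the two problems \citep[compare][]{Lyons,SS} gives the following replacement, which is proved in Section~\ref{app:dcov}.

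\begin{corollary}\label{cor:dcov}
The distance covariance $\dcov_\nu$ characterizes independence if and only if the reference measure $\nu$ is characteristic. If $\supp(\nu)=F_A$, this is the case exactly under the criterion of Theorem~\ref{thm:main}.
\end{corollary}

\appendix
\section*{Supplementary Material}

Section~\ref{app:proofs} proves the results stated above. An estimate for Bessel functions is deferred to Section~\ref{app:aux}.

\section{Proofs of the main results}\label{app:proofs}

\subsection{Preliminary lemmas}

Let $f=\hat\mu$, let $x\in\HH$ and let $\HH'$ be a closed subspace. Then $w\mapsto f(x+w)$ belongs to $\A(\HH')$, because it is the transform of the projection of $e^{\ii\ip xy}\mu(\dd y)$ onto $\HH'$. Fixing one variable at a time, we see that a product of determining sets is determining in the orthogonal sum of the spaces.

\begin{lemma}\label{lem:det}
If $F$ is not determining, then neither is $F\cup\{0\}$. A reference measure is characteristic if and only if its support is determining.
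\end{lemma}

\begin{proof}
Let $\hat\mu\ne0$ vanish on $F$. By continuity, $\hat\mu(x)\neq0$ for some $x\ne0$. If $\ip ax=\pi$, then $(1-e^{\ii\ip aw})\hat\mu(w)$ is a nonzero element of $\A(\HH)$ that vanishes on $F\cup\{0\}$.

By continuity, $\ed_\nu(\PP,\QQ)=0$ holds exactly when $\varphi_\PP=\varphi_\QQ$ on $F=\supp(\nu)$. So $\nu$ is characteristic if $F$ is determining. Conversely, let $\hat\mu\ne0$ vanish on $F$. Since $F=-F$, the transforms of the real and imaginary parts of $\mu$ vanish on $F$, and we may take $\mu$ real. The multiplication above keeps $\mu$ real and makes $\mu(\HH)=0$. The Jordan decomposition then gives $\mu=c(\PP-\QQ)$ with $c>0$, $\PP\ne\QQ$ and $\ed_\nu(\PP,\QQ)=0$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $g_j$ be the characteristic functionals of centered random vectors $Z_j$ with $\sum_j\E\|Z_j\|^2<\infty$. Let $r_j\in\A(\HH)$ satisfy $\|r_j\|_\A<1$ and $\sum_j\|r_j\|_\A<\infty$. Then $f=\prod_j(g_j-r_j)$ belongs to $\A(\HH)$, and $f(0)\ne0$.
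\end{lemma}

\begin{proof}
Take the $Z_j$ independent. Then $G_m=\prod_{j>m}g_j$ is the characteristic functional of $\sum_{j>m}Z_j$, and $G_m\to1$ pointwise. The functionals $f_m=G_m\prod_{j\le m}(g_j-r_j)$ satisfy
$\|f_m-f_{m-1}\|_\A\le\|r_m\|_\A\exp(\sum_j\|r_j\|_\A)$.
Hence they converge in $\A(\HH)$, and their limit is $f$. Finally, $f(0)=\prod_j(1-r_j(0))\ne0$.
\end{proof}

Let $\psi$ be the characteristic function of a symmetric real random variable with finite variance such that $\psi=0$ outside $(-1,1)$. The normalized convolution square of a smooth even bump supported in $[-1/2,1/2]$ is an example. If $\rho_k>0$ and $\sum_k\rho_k^{-2}<\infty$, then by Lemma~\ref{lem:prod}
\begin{equation}\label{box}
\Psi(w)=\prod_{k=1}^\infty\psi(w_k/\rho_k)
\end{equation}
belongs to $\A(\HH)$. It equals $1$ at the origin and vanishes outside the box $\{w:|w_k|\le\rho_k\text{ for all }k\}$.

For a smooth function $v$ and $\theta>0$, write
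\[
\mathcal T_{L,\theta}\,v=\sum_{l=0}^{L-1}\frac{(-\theta)^l}{l!}v^{(l)}(\theta)
\]
for the value at $0$ of its Taylor polynomial at $\theta$. Let $\xi$ be uniformly distributed on the unit sphere of $\mathbb R^n$. Define the smooth function $\Omega_n$ on $[0,\infty)$ and, for $L\ge1$, the signed measure $\Lambda_{n,L}$ by
\[
\E e^{\ii\ip\xi z}=\Omega_n\Big(\frac{|z|^2}{2n}\Big),\qquad
\Lambda_{n,L}(\dd x)=(-1)^L\,\Omega_n^{(L)}(x)\frac{x^{L-1}}{(L-1)!}\,\dd x .
\]
Taylor's formula with integral remainder shows that, for $Y\ge0$,
\begin{equation}\label{taylor}
\mathcal T_{L,\theta}\big[\tau\mapsto\Omega_n(\tau Y)\big]=1-\Lambda_{n,L}([0,\theta Y]).
\end{equation}
The next lemma, proved in Section~\ref{app:aux}, shows that $\Lambda_{n,L}$ behaves like a gamma distribution with shape parameter $L$, even when $L$ is proportional to $n$.

\begin{lemma}\label{lem:bessel}
There is an absolute constant $n_*$ such that, for even $n\ge n_*$, integers $1\le L\le n/64$ and $x\geq0$,
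\[
\|\Lambda_{n,L}\|\le1+\frac1n,\qquad
|\Lambda_{n,L}|([0,x])\le\Big(\frac{ex}L\Big)^L,\qquad
x^{L-1}|\Omega_n^{(L-1)}(x)|\le2\,(L-1)! .
\]
\end{lemma}

\subsection{Construction of a functional with prescribed zeros}\label{app:exist}

\begin{proposition}\label{prop:exist}
Let $0<t_1<t_2<\cdots$ and $\sum_k\omega_k/t_k<\infty$. Then some $f\in\A(\HH)$ with $f(0)\ne0$ vanishes on all surfaces $\{q=t_k\}$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} The box. Define $c_k=\sum_{i:\,2S_i>S_k}\sigma_i/t_i>0$. Exchanging the order of summation gives
\[
\sum_k\sigma_kc_k=\sum_i\frac{\sigma_i}{t_i}\sum_{k:\,S_k<2S_i}\sigma_k\le2\sum_i\frac{\sigma_iS_i}{t_i}<\infty .
\]
The sum of $\sigma_i$ over the indices $i\le n$ with $2S_i>S_n$ is at least $S_n/2$. Hence $c_k\ge S_n/(2t_n)$ for $k\le n$. The numbers $\rho_k=(8\sigma_kc_k)^{-1/2}$ therefore satisfy
\begin{equation}\label{rho}
\sum_k\rho_k^{-2}<\infty,\qquad\sum_{k\le n}\sigma_k^2\rho_k^2\le\frac{t_n}4\quad(n\ge1).
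\end{equation}
Let $\Psi$ be the corresponding functional \eqref{box}. On $[-1,1]$ we have
\[
s^2=\frac13+\sum_{m\ge1}\frac{4(-1)^m}{\pi^2m^2}\cos(\pi ms),
\]
and the absolute values of the coefficients sum to $1$. By \eqref{rho}, there is thus $\tilde q_n\in\A(\HH)$ with $\|\tilde q_n\|_\A\le t_n/4$ that agrees with $\sum_{k\le n}\sigma_k^2w_k^2$ wherever $\Psi(w)\ne0$.

\textbf{Step 2.} One dyadic group of surfaces. Let $j\ge0$ and $n=2^j$. The hypothesis implies $\sum\sigma_k^2<\infty$, so that
\[
z_j(w)=\exp\Big(-\frac{8q(w)}{t_n}\Big),\qquad
g_j(w)=\exp\Big(-\frac{16n}{t_n}\sum_{k>n}\sigma_k^2w_k^2\Big)
\]
are characteristic functionals of centered Gaussian measures. Let $p_j$ be the polynomial of degree less than $n$ that interpolates $z^{2n}$ at the points $\exp(-8t_k/t_n)\in(0,e^{-8}]$, $n\le k<2n$. In its Newton form, the coefficient of order $m<n$ is a divided difference of $z^{2n}$ and is bounded by $\binom{2n}me^{-8n}$. The corresponding product of $m$ linear factors, evaluated at $z_j$, has norm at most $2^m$. Hence $\|p_j(z_j)\|_\A\le8^ne^{-8n}$, and
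\[
r_j=\exp(16n\tilde q_n/t_n)\,p_j(z_j)\quad\text{satisfies}\quad
\|r_j\|_\A\le(8e^{-4})^n\le4^{-n}.
\]
Wherever $\Psi\ne0$, we have $g_j-r_j=\exp(16n\tilde q_n/t_n)\{z_j^{2n}-p_j(z_j)\}$. Consequently $\Psi\cdot(g_j-r_j)$ vanishes on $\{q=t_k\}$ for $n\le k<2n$.

\textbf{Step 3.} The product. The Gaussian measure belonging to $g_j$ has second moment $32\cdot2^jR_{2^j}/t_{2^j}$. These moments are summable by Cauchy's condensation test, since $R_k/t_k$ is decreasing and summable. By Lemma~\ref{lem:prod}, $f=\Psi\prod_{j\ge0}(g_j-r_j)$ has the required properties.
\end{proof}

\subsection{A bound for the zero surfaces of a functional}\label{app:unique}

\begin{proposition}\label{prop:unique}
Let $\sum_k\sigma_k=\infty$ and $0<t_1<t_2<\cdots$. If $f=\hat\mu$ satisfies $f(0)=1$ and vanishes on all surfaces $\{q=t_k\}$, then $\sum_k\omega_k/t_k<\infty$.
\end{proposition}

\begin{proof}
Let $M=\|\mu\|\ge1$, and fix a ball $B$ with $|\mu|(B^c)\le1/80$. For $j\ge0$ let $n_j=2^j$, and let $\mathcal L_j$ be the span of the $e_k$ with $n_j\le k<2n_j$. Define
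\[
\eps_j=n_j\sigma_{2n_j},\qquad a_j(y)=\sum_{n_j\le k<2n_j}y_k^2,\qquad\alpha_j=\int_Ba_j\,\dd|\mu| .
\]
Since $B$ is bounded, $\sum_j\alpha_j<\infty$. We also put
\begin{equation}\label{Y}
Y_j(y)=\frac1{2n_j}\sum_{n_j\le k<2n_j}\frac{y_k^2}{\sigma_k^2}\le\frac{n_ja_j(y)}{2\eps_j^2}.
\end{equation}
Let $X_j$ be obtained from a uniform unit vector in $\mathcal L_j$ by dividing the $k$th coordinate by $\sigma_k$, independently for different $j$. Then $q(X_j)=1$, and
\begin{equation}\label{sphere}
\E\exp(\ii\sqrt\tau\ip{X_j}y)=\Omega_{n_j}(\tau Y_j(y)),\qquad\tau\ge0 .
\end{equation}
For $x\perp\mathcal L_j$ we have $q(x+\sqrt\tau X_j)=q(x)+\tau$. Taking the expectation of $f(x+\sqrt\tau X_j)$ gives
\begin{equation}\label{zero}
\int e^{\ii\ip xy}\,\Omega_{n_j}(\tau Y_j(y))\,\mu(\dd y)=0\qquad\text{if }q(x)+\tau\in\{t_1,t_2,\dots\}.
\end{equation}
Fix $j_0$ so large that
\begin{equation}\label{j0}
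n_{j_0}\ge\max(n_*,256),\qquad 2^{-n_{j_0}/64}\le\frac1{96M}.
\end{equation}

\textbf{Step 1.} A single block. Write $H(L)=\sum_{k\le L}1/t_k$. We claim that
\begin{equation}\label{single}
\eps_j^2\,H(n_j/64)\le26Mn_j\alpha_j,\qquad j\ge j_0 .
\end{equation}
Let $n=n_j$ and $L=n/64$. For a smooth function $v$ put $\tilde v(s)=s^{L-1}v(1/s)$. Then
\[
\tilde v^{(L-1)}(1/\theta)/(L-1)!=\mathcal T_{L,\theta}\,v .
\]
Indeed, both sides depend only on $v(\theta),\dots,v^{(L-1)}(\theta)$, and both equal $v(0)$ if $v$ is a polynomial of degree less than $L$.

Let $(U_1,\dots,U_L)$ be uniform on the probability simplex, and put $\Theta=(\sum_{k\le L}U_k/t_k)^{-1}$. By the Hermite--Genocchi formula, the divided difference of $\tilde v$ at $1/t_1,\dots,1/t_L$ equals $\E\tilde v^{(L-1)}(1/\Theta)/(L-1)!$. Thus $\E\,\mathcal T_{L,\Theta}v$ is a linear combination of $v(t_1),\dots,v(t_L)$ with coefficients that do not depend on $v$. Apply this to $v(\tau)=\Omega_n(\tau Y_j(y))$ and integrate with respect to $\mu$. By \eqref{taylor}, by \eqref{zero} with $x=0$, and since $\mu(\HH)=1$, we obtain
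\begin{equation}\label{one}
1=\int\E\,\Lambda_{n,L}([0,\Theta Y_j(y)])\,\mu(\dd y).
\end{equation}

Lemma~\ref{lem:bessel} implies $|\Lambda_{n,L}|([0,x])\le2\min\{1,(ex/L)^{1/2}\}$. Each $U_k$ has a density bounded by $L$, so that $\E U_k^{-1/2}\le2\sqrt L$. Jensen's inequality with weights $1/\{t_kH(L)\}$ gives $\E\Theta^{1/2}\le2\{L/H(L)\}^{1/2}$. The integrand in \eqref{one} is therefore bounded in modulus by $\min\{2,7(Y_j/H(L))^{1/2}\}$. By the Cauchy--Schwarz inequality,
\[
\frac{39}{40}\le7\Big(\frac M{H(L)}\int_BY_j\,\dd|\mu|\Big)^{1/2}.
\]
Together with \eqref{Y} this proves \eqref{single}. In particular $\alpha_j>0$.

Since $1/t_k$ decreases, $H(4n_j)\le256H(n_j/64)$. Hence, for $j\geq j_0$,
\[
\sum_{2n_j\le i<4n_j}\sigma_i^2H(i)\le512\,\eps_j^2H(n_j/64)/n_j\le512\cdot26M\alpha_j ,
\]
and summation over $j$ yields
\begin{equation}\label{half1}
\sum_k\frac{R_k}{t_k}\le\sum_i\sigma_i^2H(i)<\infty .
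\end{equation}

\textbf{Step 2.} Several blocks. Let $\mathcal J$ be a finite set of consecutive integers, all at least $j_0$, with largest element $m$. We show that
\begin{equation}\label{multi}
\Big(\sum_{j\in\mathcal J}\eps_j\Big)^2\le c_M\,t_{n_m}\sum_{j\in\mathcal J}\alpha_j ,
\end{equation}
where $c_M$ depends only on $M$. Put
\[
T=t_{n_m},\qquad u=80\sum_{j\in\mathcal J}\alpha_j,\qquad\eta_j=\frac{\eps_j}{\sqrt{uT}},\qquad
G=\Big\{y\in B:\sum_{j\in\mathcal J}a_j(y)\le u\Big\}.
\]
Markov's inequality gives $|\mu|(G^c)\le1/40$. By \eqref{single},
\begin{equation}\label{eta}
\frac{n_j}{64T}\le H(n_j/64)\le\frac{Mn_j}{T\eta_j^2},\qquad j\in\mathcal J,
\end{equation}
so that $\eta_j\le8\sqrt M$. Let $K=3000M$. To prove \eqref{multi}, it suffices to derive a contradiction from the assumption
\[
\sum_{j\in\mathcal J}\eta_j>14+56\sqrt M+7\sqrt K .
\]

\emph{(i) Choice of the blocks.} Let $j_1$ be the first index for which $\mathcal J_1=\{j\in\mathcal J:j\le j_1\}$ satisfies $\sum_{j\in\mathcal J_1}\eta_j\ge14$. The indices $j_1,\dots,j_1+6$ contribute at most $56\sqrt M$, so the sum of $\eta_j$ over $j_1+7\le j\le m$ exceeds $7\sqrt K$. Since $2\sum_{i\ge0}2^{-i/2}<7$, there is an index $j_2$ in this range with
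\begin{equation}\label{d}
T\eta_{j_2}^2\ge Kd,\qquad\text{where }d=T\max(2^{j_1-j_2},2^{j_2-m})\le T .
\end{equation}
Write $n=n_{j_2}$ and $D=n/128$.

Split $(0,T]$ into $128T/d$ intervals of length $d/128$. They contain the points $t_1,\dots,t_{n_m}$, and $n_md/T\ge n$. Hence one of them, say $(t^*,t^*+d/128]$, contains at least $D$ of these points. If $t^*\le d$, then $H(n/64)\ge n/(256d)$, whereas \eqref{eta} and \eqref{d} give $H(n/64)\le n/(3000d)$. Therefore $t^*>d$, and
\[
I=[t^*-d,\;t^*-d+d/128]\subset(0,T].
\]

\emph{(ii) From the zeros to a shell.} Let $x\perp\mathcal L_{j_2}$ satisfy $q(x)\in I$, and consider
\[
v(\tau)=\int e^{\ii\ip xy}\,\Omega_n(\tau Y_{j_2}(y))\,\mu(\dd y).
\]
By the last bound in Lemma~\ref{lem:bessel}, we may differentiate $D$ times under the integral on $(0,\infty)$, and $|v^{(D)}(\tau)|\le2MD!\,\tau^{-D}$. By \eqref{zero}, $v$ has $D$ zeros within distance $d/128$ of $d$. For any $\zeta\in\mathbb C$ with $|\zeta|=1$ and $l<D$, Rolle's theorem gives $D-l$ zeros of ${\rm Re}(\zeta v^{(l)})$ in the same interval. The remainder formula of Lagrange interpolation then yields
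\[
|v^{(l)}(d)|\le\frac{(d/128)^{D-l}}{(D-l)!}\cdot2MD!\Big(\frac{128}{127d}\Big)^D .
\]
It follows that
\[
|\mathcal T_{D/2,d}\,v|\le2M\Big(\frac{128}{127}\Big)^D\sum_{l<D/2}\binom Dl128^{l-D}\le2M4^{-D}.
\]
Put $W(y)=1-\Lambda_{n,D/2}([0,dY_{j_2}(y)])$. In view of \eqref{taylor}, we have shown that
\begin{equation}\label{shell}
\Big|\int e^{\ii\ip xy}W(y)\,\mu(\dd y)\Big|\le2M4^{-D}\qquad\text{if }x\perp\mathcal L_{j_2}\text{ and }q(x)\in I .
\end{equation}
On $G$, \eqref{Y} and \eqref{d} give $dY_{j_2}\le n/(2K)$. Lemma~\ref{lem:bessel} therefore implies
\begin{equation}\label{W}
|W|\le3\ \text{ on }\HH,\qquad|W-1|\le\Big(\frac{128e}K\Big)^{D/2}\le\frac1{8M}\ \text{ on }G .
\end{equation}

\emph{(iii) From the shell to the origin.} For $j\in\mathcal J_1$ let $L_j=n_j/64$, and put $P=\sum_{j\in\mathcal J_1}L_j\le n_{j_1}/32$. Choose $\chi\in C^P(\mathbb R)$ with values in $[0,1]$, equal to $1$ to the left of $I$ and to $0$ to the right of $I$, such that $|\chi^{(p)}|\le(4P/|I|)^p$ for $p\le P$. Such a function is obtained by convolving the indicator of a half-line with $P+1$ uniform densities on intervals of length $|I|/(P+1)$.

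On $[0,\infty)$ define $\lambda_0=\delta_0$ and $\lambda_p(\dd\tau)=\tau^{p-1}\dd\tau/(p-1)!$ for $p\ge1$. If $g,v\in C^L([0,\infty))$ and $g$ has bounded support, then $L$ integrations by parts and the Leibniz rule give
\begin{equation}\label{parts}
(-1)^L\int g\,v^{(L)}\,\dd\lambda_L=\sum_{p=0}^L\binom Lp\int g^{(p)}v\,\dd\lambda_p ,
\end{equation}
where $p=0$ is the boundary term. In the rest of this step, sums and products over $j$ run over $\mathcal J_1$. Define
\[
V(y)=\int\chi\Big(\sum_j\tau_j\Big)\prod_j\big\{(-Y_j(y))^{L_j}\,\Omega_{n_j}^{(L_j)}(\tau_jY_j(y))\,\lambda_{L_j}(\dd\tau_j)\big\}.
\]
Apply \eqref{parts} in each variable. The multi-index $p=(p_j)=0$ contributes $\chi(0)=1$, so that
\[
V(y)=1+\int\prod_j\Omega_{n_j}(\tau_jY_j(y))\,\kappa(\dd\tau),\qquad
\kappa(\dd\tau)=\sum_{p\ne0}\chi^{(|p|)}\Big(\sum_j\tau_j\Big)\prod_j\binom{L_j}{p_j}\lambda_{p_j}(\dd\tau_j).
\]
Here $0\le p_j\le L_j$ and $|p|=\sum_jp_j$. The signed measure $\kappa$ does not depend on $y$ and is concentrated on $\{\sum_j\tau_j\in I\}$. The product of the $\lambda_{p_j}$ assigns mass $T^{|p|}/|p|!$ to $\{\sum_j\tau_j\le T\}$. With $\Delta=j_2-j_1\ge7$ we have $T/|I|\le2^{7+\Delta}$, and hence
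\[
\|\kappa\|\le2^P\max_{l\le P}\frac{(4PT/|I|)^l}{l!}\le\Big(\frac{8eT}{|I|}\Big)^P\le2^{(12+\Delta)n_{j_1}/32}.
\]
Now take $x=\sum_j\sqrt{\tau_j}X_j$ in \eqref{shell}, for which $q(x)=\sum_j\tau_j$. Take expectations using \eqref{sphere}, and integrate with respect to $\kappa$. Since $2D=2^\Delta n_{j_1}/64$, we obtain
\begin{equation}\label{small}
\Big|\int(1-V)W\,\dd\mu\Big|\le2M4^{-D}\|\kappa\|\le2M\,2^{(24+2\Delta-2^\Delta)n_{j_1}/64}\le2M\,2^{-n_{j_1}}\le\frac14 .
\end{equation}

\emph{(iv) The contradiction.} If $Y_j(y)=0$ for some $j\in\mathcal J_1$, then $V(y)=0$. Otherwise the substitution $x_j=\tau_jY_j(y)$ gives
\[
V(y)=\int\chi\Big(\sum_j\frac{x_j}{Y_j(y)}\Big)\prod_j\Lambda_{n_j,L_j}(\dd x_j).
\]
By Lemma~\ref{lem:bessel}, $|V|\le\prod_j(1+1/n_j)\le2$ on $\HH$. Let $y\in G$. If $x_j\ge L_j/6$ for all $j$, then \eqref{Y} and the Cauchy--Schwarz inequality give
\[
\sum_j\frac{x_j}{Y_j(y)}\ge\frac1{192}\sum_j\frac{\eps_j^2}{a_j(y)}\ge\frac{(\sum_j\eps_j)^2}{192u}\ge\frac{14^2}{192}T>T,
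\]
and the integrand vanishes. Since $|\Lambda_{n_j,L_j}|([0,L_j/6])\le2^{-L_j}$, it follows from \eqref{j0} that
\[
|V(y)|\le2\sum_j2^{-L_j}\le\frac1{24M},\qquad y\in G .
\]
Together with \eqref{W}, this shows that $|(1-V)W-1|$ is at most $1/(4M)$ on $G$ and at most $10$ on $\HH$. Thus
\[
\Big|\int(1-V)W\,\dd\mu\Big|\ge1-\frac14-\frac{10}{40}=\frac12 .
\]
This contradicts \eqref{small} and proves \eqref{multi}.

\textbf{Step 3.} Summation. Let $E_j=\eps_0+\dots+\eps_j$ and $T_j=t_{n_j}$. We have
\begin{equation}\label{dyadic}
\sum_{2n_j\le k<4n_j}\sigma_k\le2\eps_j,\qquad\text{and hence}\qquad S_k\le\sigma_1+2E_j\quad\text{for }k<4n_j .
\end{equation}
In particular $E_j\to\infty$. Let $m_l$ be the least $j$ with $E_j>2^l$, and consider only $l$ so large that $m_{l-1}\ge j_0$. The sum of $\eps_j$ over $m_{l-1}\le j\le m_l$ exceeds $2^{l-1}$, so \eqref{multi} gives
\begin{equation}\label{level}
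\frac{4^{l-1}}{T_{m_l}}\le c_M\sum_{j=m_{l-1}}^{m_l}\alpha_j .
\end{equation}
Sum \eqref{level} over those $l$ for which $m_{l+1}>m_l$. The corresponding intervals $[m_{l-1},m_l]$ have distinct right endpoints and overlap only at endpoints. Each $j$ is therefore counted at most twice, and the sum is finite. Every other $l$ has the same value of $m_l$ as the next selected index, so including all $l$ increases the sum by a factor of at most $4/3$. Thus $\sum_l4^l/T_{m_l}<\infty$.

The indices $j$ with $2^l<E_j\le2^{l+1}$ contribute at most $4^{l+1}/T_{m_l}$ to $\sum_j\eps_jE_j/T_j$. This series is therefore finite, and \eqref{dyadic} gives $\sum_k\sigma_kS_k/t_k<\infty$. Together with \eqref{half1}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:det}, we have to decide when $F_A$ is determining.

(a) If $A=[0,\infty)$, then $F_A=\HH$ is determining. Otherwise choose $x$ with $q(x)\notin A$. Since $A$ is closed and $\sqrt q$ is a norm, there is $\delta>0$ such that $q(w-x)\le\delta$ implies $w\notin F_A$. Let $S=\sum_k\sigma_k$ and $\rho_k^2=\delta/(S\sigma_k)$. Then $\sum\rho_k^{-2}<\infty$ and $\sum\sigma_k^2\rho_k^2=\delta$. With $\Psi$ as in \eqref{box}, the nonzero functional $\Psi(\cdot-x)$ vanishes on $F_A$.

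(b) For sufficiency, let $A$ contain a sequence as in the theorem, and suppose that a nonzero $f\in\A(\HH)$ vanishes on $F_A$. By continuity, $f(x)\ne0$ for some $m$ and some $x$ in the span of $e_1,\dots,e_m$. Increase $m$ so that $t_{m+1}>q(x)$. On the closed span of $\{e_k\}_{k>m}$, the functional $f(x+\cdot)/f(x)$ satisfies the hypotheses of Proposition~\ref{prop:unique} with $\sigma_k'=\sigma_{k+m}$ and $t_k'=t_{k+m}-q(x)$. The corresponding weights are
\[
\omega_k'=\sigma_{k+m}(S_{k+m}-S_m)+R_{k+m}\ge\frac{\sigma_{m+1}}{S_{m+1}}\,\omega_{k+m}.
\]
Since $t_k'\le t_{k+m}$, the conclusion $\sum_k\omega'_k/t'_k<\infty$ contradicts \eqref{series}.

For necessity, observe first that a set with arbitrarily large accumulation points contains a sequence as in the theorem. Indeed, $\sum_k\omega_k\ge\sigma_1\sum_k\sigma_k=\infty$. Given $t_1,\dots,t_m$, take an accumulation point $b>t_m+2$ and append so many points of the set from $(b-1,b+1)$ that the series increases by at least $1$. Then repeat.

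Now suppose that $A$ contains no sequence as in the theorem. By the observation, there is $c>0$ such that $A\cap(c,\infty)$ is either empty or a sequence $t_k\uparrow\infty$ with $\sum\omega_k/t_k<\infty$. Let $f=1$ in the first case, and take $f$ from Proposition~\ref{prop:exist} in the second. By the observation and the sufficiency part, the set $\{q\ge c+1\}$ is determining. Hence $f(x)\ne0$ for some $x$ with $q(x)>c$.

Put $a=\sum_k\sigma_k^2x_ke_k$ and $\delta=q(x)-\sqrt{cq(x)}>0$. If $q(w)\le c$, the Cauchy--Schwarz inequality gives $\ip a{x-w}\ge\delta$. Therefore $f(w)\psi(\ip a{x-w}/\delta)$ is an element of $\A(\HH)$ that vanishes on all of $F_A$ but not at $x$. \qed

\subsection{Proof of Theorem~\ref{thm:borel}}\label{app:borel}

The expression $\ed^2_\nu(\PP,\QQ)$ is the integral of $\cos\ip w{y-y'}$ with respect to $\nu\otimes(\PP-\QQ)\otimes(\PP-\QQ)$, so it is jointly continuous in $(\nu,\PP,\QQ)$. For a continuous family, the parameters for which $\nu_\theta$ is not characteristic are thus the projection of the Borel set $\{(\theta,\PP,\QQ):\PP\ne\QQ,\ \ed_{\nu_\theta}(\PP,\QQ)=0\}$. Hence $C$ is coanalytic.

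Conversely, let $C$ be coanalytic. A constant family handles $C=[0,1]$. So assume that $[0,1]\setminus C=h(\mathbb N^{\mathbb N})$ with $h$ continuous.

\textbf{Step 1.} The family. Split $\HH$ into an orthogonal sum of infinite dimensional subspaces $\HH_1,\HH_2,\dots$. Let $q_k$ be the form \eqref{q} on $\HH_k$ with $\sigma_i=1/i$, composed with the projection onto $\HH_k$. The functionals $g_k=\exp(-2^{-k}q_k)$ belong to centered Gaussian measures with summable second moments. By Theorem~\ref{thm:main}(b), the open set $\{w\in\HH_k:g_k(w)<2^{-k}\}$ is determining in $\HH_k$. Choose a linearly independent sequence $v_{k,1},v_{k,2},\dots$ in this set that is dense in it. This sequence is also determining in $\HH_k$.

For a finite sequence $s=(s_1,\dots,s_k)$ of positive integers, $k\geq1$, let
\[
v_s=v_{1,s_1}+\dots+v_{k,s_k},\qquad
K_s=\overline{h(\{\alpha:\alpha_i\le s_i\text{ for }i\le k\})}.
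\]
Choose $c_s>0$ with $\sum_sc_s=1/2$. Let $\nu_\theta$ put mass $c_s\,{\rm dist}(\theta,K_s)$ on each of the points $\pm v_s$, and the remaining mass on $0$. This family is continuous in total variation.

\textbf{Step 2.} The case $\theta=h(\alpha)$. By linear independence, there is $y_k\in\HH_k$ such that $r_k(w)=2^{-k}\cos\ip w{y_k}$ agrees with $g_k$ at $v_{k,n}$ for all $n\le\alpha_k$. By Lemma~\ref{lem:prod}, $f=\prod_k(g_k-r_k)$ is a nonzero element of $\A(\HH)$. If $v_s$ has positive mass, then $\theta\notin K_s$, so $s_i<\alpha_i$ for some $i$. The $i$th factor of $f$ then vanishes at $\pm v_s$. By continuity and Lemma~\ref{lem:det}, $\nu_\theta$ is not characteristic.

\textbf{Step 3.} The case $\theta\in C$. Let $f\in\A(\HH)$ vanish on $\supp(\nu_\theta)$, and suppose that $f(v_s)\ne0$ for some $s$ of length $k$. Then $f(v_s+\cdot)$ is a nonzero element of $\A(\HH_{k+1})$, so $f(v_s+v_{k+1,n})\ne0$ for some $n$. Repeating this argument, we find $\beta\in\mathbb N^{\mathbb N}$ with $f(v_{(\beta_1,\dots,\beta_l)})\ne0$ for all $l\ge k$. These points have no mass, and therefore $\theta\in K_{(\beta_1,\dots,\beta_l)}$.

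Choose $\alpha^{(l)}$ with $\alpha_i^{(l)}\le\beta_i$ for $i\le l$ and $|h(\alpha^{(l)})-\theta|<1/l$. A diagonal subsequence converges to some $\alpha$ with $h(\alpha)=\theta$, which contradicts $\theta\in C$. Hence $f(v_s)=0$ for all $s$. Since products of determining sets are determining, $f$ vanishes on $\HH_1\oplus\dots\oplus\HH_k$ for every $k$. Thus $f=0$, and $\nu_\theta$ is characteristic.

If the characteristic reference measures formed a Borel set, every such $C$ would be Borel. This proves the last assertion. \qed

\subsection{Proof of Corollary~\ref{cor:dcov}}\label{app:dcov}

If $\nu$ is characteristic, then $\supp(\nu\otimes\nu)=\supp(\nu)\times\supp(\nu)$ is determining in $\HH^2$. Hence $\dcov_\nu(X,Y)=0$ forces $\varphi_{X,Y}=\varphi_X\otimes\varphi_Y$.

Conversely, let $\PP\ne\QQ$ satisfy $\ed_\nu(\PP,\QQ)=0$, and let $(X,Y)$ have distribution $(\PP\otimes\PP+\QQ\otimes\QQ)/2$. This distribution differs from the product of its marginals by $(\PP-\QQ)\otimes(\PP-\QQ)/4\ne0$. Yet $\dcov^2_\nu(X,Y)=\ed_\nu^4(\PP,\QQ)/16=0$. \qed

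\section{An auxiliary estimate}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:bessel}}

We use two facts about the Bessel function $J_\beta$ of order $\beta>0$: it satisfies $|J_\beta|\le1$ on $(0,\infty)$, and it is positive on $(0,\beta]$ \citep[Sections 13.42 and 15.3]{Watson}.

Let $b=n/2$ and $(b)_m=b(b+1)\cdots(b+m-1)$. The Fourier transform of the uniform distribution on the sphere has the expansion $\Omega_n(x)=\sum_{m\ge0}(-bx)^m/\{m!\,(b)_m\}$. With $\beta=b+l-1$, termwise differentiation gives
\begin{equation}\label{der}
(-1)^l\Omega_n^{(l)}(x)=\frac{b^l}{(b)_l}\,\Omega_{n+2l}\Big(\frac{bx}{b+l}\Big)
=b^l\,\Gamma(b)\,(bx)^{-\beta/2}J_\beta(2\sqrt{bx}).
\end{equation}
The middle expression is bounded by $1$ in modulus. Hence $|\Lambda_{n,L}|([0,x])\le x^L/L!\le(ex/L)^L$, which is the second assertion.

Let $x_0=b/4$. Since $2\sqrt{bx_0}=b\le b+L-1$, the last expression in \eqref{der} shows that $\Lambda_{n,L}$ is nonnegative on $[0,x_0]$. By Stirling's formula and $\log(e/2)>1/4$, we have $\Gamma(b)(2/b)^{b-1}\le e^{-b/4}$ for large $b$. So \eqref{der} also gives
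\begin{equation}\label{tail}
|\Omega_n^{(l)}(sx_0)|\le2^le^{-b/4}s^{-(b+l-1)/2},\qquad s\ge1,\ l\ge0 .
\end{equation}
From \eqref{taylor} and \eqref{tail} we obtain
\begin{align*}
|\Lambda_{n,L}|([0,x_0])&=1-\mathcal T_{L,x_0}\Omega_n\le1+e^{-b/4}\sum_{l<L}\frac{(b/2)^l}{l!},\\
|\Lambda_{n,L}|((x_0,\infty))&\le e^{-b/4}\frac{(b/2)^L}{(L-1)!}\int_1^\infty s^{(L-1-b)/2}\,\dd s\le Le^{-b/4}\frac{(b/2)^L}{L!}.
\end{align*}
Moreover, $\sum_{l\le L}(b/2)^l/l!\le8^Le^{b/16}$ and $L\le b/32$. Therefore, for large $n$,
\[
\|\Lambda_{n,L}\|\le1+b\,8^{b/32}e^{-3b/16}\le1+be^{-b/10}\le1+\frac1n .
\]
Finally, $\Omega_n^{(L-1)}$ vanishes at infinity by \eqref{tail}, and hence
\[
x^{L-1}|\Omega_n^{(L-1)}(x)|\le\int_x^\infty s^{L-1}|\Omega_n^{(L)}(s)|\,\dd s\le(L-1)!\,\|\Lambda_{n,L}\|\le2\,(L-1)! .
\]
This is the third assertion. \qed

\end{document}
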